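# Sharp Stepsize and Replicate Thresholds for Online Bootstrap Inference at Flat Saddle Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhong, Kuffner and Lahiri (2023) showed that nonconvex stochastic gradient descent (SGD) with stepsize $Cn^{-\alpha}$ has mean squared error $O(N^{-\alpha})$, and that an online multiplier bootstrap estimates the asymptotic covariance of its average consistently. They assumed that all saddle points are strict, and they needed an upper bound on $\alpha$ which they suspected to be removable. We show that beyond strict saddles such a bound is necessary, even when SGD escapes every saddle with probability one.

For saddles that are flat to order $k$, both conclusions hold if $\alpha<k/(2k-2)$. Above this threshold, a saddle with $m$ flat directions forces a mean squared error of at least $cN^{-\kappa}$, where $\kappa=m(1-\alpha)/(k-2)$. For a single repelling saddle with $m\le k$ this exponent is exact, and additional bootstrap replicates become harmful: with $N^b$ replicates, the covariance estimator is consistent for $b<\kappa/(2-\kappa)$ and inconsistent for $b>\kappa/(2-\kappa)$. We also construct objectives on which the error exponent is exponentially small in the dimension.

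## 1 Introduction

Many estimators in statistics and machine learning are computed by running stochastic gradient descent on a nonconvex objective $F$:
$$\theta_{n+1}=\theta_n-\gamma_{n+1}\nabla f(\theta_n;y_{n+1}),\qquad \gamma_n=Cn^{-\alpha}.\tag{1}$$
Their uncertainty can be assessed in the same pass through the data by the multiplier bootstrap of Fang, Xu and Yang (2018), which runs randomly weighted replicates
$$\theta^*_{n+1}=\theta^*_n-\gamma_{n+1}w_{n+1}\nabla f(\theta^*_n;y_{n+1}),\qquad \theta_0^*=\theta_0.\tag{2}$$

For strongly convex $F$, the average of the iterates is asymptotically normal for every $\alpha\in(1/2,1)$ (Polyak and Juditsky, 1992). Chen et al. (2020) and Wei et al. (2026) study estimators of its covariance, and Sheshukova et al. (2025) give nonasymptotic bootstrap guarantees. Belomestny, Naumov and Samsonov (2026) prove lower bounds on the rates of Gaussian approximation and covariance estimation.

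Zhong, Kuffner and Lahiri (2023), hereafter ZKL, allow several local minima and discard replicates that end far from the original path. Their Theorem 1 gives mean squared error $O(N^{-\alpha})$ on the event of convergence to a given minimum. Their Theorem 3 gives consistency of the bootstrap covariance. When saddles are present, their range of $\alpha$ is at best $(1/2,11/21)$, and they ask whether it can be extended to $2/3$ or the restriction removed. They also assume that all saddles are strict, in their condition (CM4), whose stated purpose is to make every saddle escapable.

One might therefore hope that both theorems hold for all $\alpha$ whenever the saddles are escaped. We show that this is false and determine how far the theorems extend. For a flat saddle of order $k$ with $m$ flat directions, put
$$\alpha_k=\frac{k}{2k-2},\qquad \beta=\frac{1-\alpha}{k-2},\qquad \kappa=m\beta .$$
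We make three contributions.

- **The error exponent jumps at $\alpha_k$** (Theorems 1 and 2). For a double well with a quartic hilltop, the exponent is $\alpha$ below $2/3$ and $(1-\alpha)/2$ above. It thus drops from $2/3$ to $1/6$, although on both sides SGD converges almost surely to a nondegenerate minimum.
- **No polynomial rate survives above $\alpha_k$** (Theorem 3). For example, at $\alpha=3/4$ there is an objective on $\mathbb R^d$, all of whose saddles are quartic and escaped almost surely, with error at least $N^{-2^{-d-2}-o(1)}$.
- **The number of replicates has a sharp upper limit** (Theorems 4 and 5). For the quartic double well at $\alpha=3/4$, the limit is $N^{1/15}$. With infinitely many replicates, the covariance estimate exceeds $cN^{7/8}$ with probability bounded away from zero.

The closest earlier work is that of Karatapanis (2018), which builds on Pemantle (1991). In one dimension, it identifies the same number $\alpha_k$ as the threshold above which a one-sided degenerate saddle traps the iterates. At a repelling point trapping does not occur (see Raimond and Tarrès, 2023), and these almost sure results do not describe the tail of the escape time, which is our subject. For constant stepsize $\gamma$ in one dimension, Dudukalov et al. (2025) identify the scales $\gamma^{1/k}$ and $\gamma^{-(2k-2)/k}$ that appear in our Lemma 6. Ben Arous, Gheissari and Jagannath (2021) study slow escape from flat regions as the dimension grows.

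The local rates of Mertikopoulos et al. (2020) and Fehrman, Gess and Jentzen (2020) are restricted to paths that remain near the minimizers, which excludes the late arrivals studied here. The idea of chaining saddles comes from Du et al. (2017), who treat gradient descent with strict saddles. That a bootstrap variance can fail while the bootstrap distribution is consistent goes back to Ghosh et al. (1984). Their example uses heavy tails, whereas ours can have Gaussian noise and bounded weights.

### 1.1 Notations and Global Assumptions

We write $|\cdot|$ for Euclidean and operator norms, and $\mathcal B(x,r)$ for an open ball. The positive constants $c$ and $K$ may change from line to line. The symbol $\mathbb E_n$ conditions on the data and weights up to time $n$, while $\mathbb E_*$ and $\mathbb P_*$ condition on all the data. Throughout:

- $\theta_0\in\mathbb R^d$ is fixed, $C>0$ is arbitrary, and $1/2<\alpha<1$.
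- The $y_n$ are i.i.d., and $\mathbb E\nabla f(\theta;y)=\nabla F(\theta)$.
- The weights are i.i.d. and independent of the data. They have mean 1, variance 1 and finite moments of all orders.

### 1.2 Outline of the Paper

Section 2 recalls the estimator of ZKL. Section 3 states our conditions and results, Section 4 gives two examples, and Section 5 discusses limitations. The proofs are in the Appendix.

## 2 Preliminaries and Background

For a local minimum $\theta^{opt}$, let $A=\nabla^2F(\theta^{opt})$, $U=\operatorname{Cov}(\nabla f(\theta^{opt};y))$ and $\Sigma=A^{-1}UA^{-1}$. Define
$$S_{opt}=\{\theta_n\to\theta^{opt}\},\qquad S^*_{opt}=\{\theta^*_n\to\theta^{opt}\},\qquad S_+=S_{opt}\cap\{\mathbb P_*(S^*_{opt})>0\}.$$
Fix $r_0>0$ smaller than the distance between any two local minima. With $\bar\theta_N=N^{-1}\sum_{n=1}^N\theta_n$, put
$$W_N=\sqrt N(\bar\theta^*_N-\bar\theta_N),\qquad I_N=\mathbf 1\{|\theta_N^*-\theta_N|\le r_0\}.$$
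From $B$ replicates with independent weights, Algorithm 2 of ZKL returns
$$\hat\Sigma_{N,B}=\frac{\sum_{i=1}^B W_N^{(i)}W_N^{(i)T}I_N^{(i)}}{\sum_{i=1}^B I_N^{(i)}},$$
or the identity matrix if the denominator vanishes. We take $B=\lceil N^b\rceil$ with $0<b\le\infty$. The case $b=\infty$ means that both sums are replaced by $\mathbb E_*$.

The bootstrap distribution is consistent under purely local conditions. The following is a special case of Theorem 4 of ZKL.

**Lemma 1.** *Suppose that $F$ is $C^3$ near $\theta^{opt}$ and that $A$ and $U$ are positive definite. Suppose also that $|\nabla f(\theta^{opt};y)|$ and the Lipschitz constant of $\nabla f(\cdot;y)$ have finite fourth moments. Then for each $t\in\mathbb R^d$, in probability,*
$$\mathbb E_*\big[\mathbf 1_{S_{opt}\cap S_{opt}^*}e^{i\langle t,W_N\rangle}\big]\to \mathbf 1_{S_{opt}}\mathbb P_*(S^*_{opt})\,e^{-t^T\Sigma t/2}.$$

Lemma 1 applies in all the settings below, including those where $\hat\Sigma_{N,B}$ fails.

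## 3 Limits of the Bootstrap-Based Covariance Matrix Estimator

### 3.1 Conditions and Setups

Let $s$ be a critical point whose Hessian is positive semidefinite with a kernel of dimension $m\ge1$. Use orthonormal coordinates $\theta=s+(x,z)$, with $x\in\mathbb R^m$ in the kernel. By the implicit function theorem, the equation $\partial_zF=0$ locally defines $z=\psi(x)$, with $\psi(0)=0$ and $D\psi(0)=0$.

**Definition 1.** The point $s$ is a *flat saddle of order $k\ge3$ and corank $m$* if
$$g(x):=F(s+(x,\psi(x)))-F(s)=P(x)+O(|x|^{k+1}),$$
where $P$ is a homogeneous polynomial of degree $k$ that takes a negative value and satisfies $\nabla P(x)\ne0$ for $x\neq0$.

- It is *repelling* if $P(x)<0$ for all $x\ne0$.
- It is a *gate* of $\theta^{opt}$ if, for some $u$ with $P(u)<0$ and all small $t>0$, the point $s+(tu,\psi(tu))$ lies in a connected component $\mathcal W$ of $\{F<F(s)\}$ whose only critical point is $\theta^{opt}$.

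**(FS1)** $F$ is smooth and bounded below, $\nabla F$ is Lipschitz, and $\liminf_{|\theta|\to\infty}|\nabla F(\theta)|>0$. There are finitely many critical points. Each is a local minimum with positive definite Hessian, a strict saddle (its Hessian has a negative eigenvalue), or a flat saddle.

**Remark:** *If no saddle lies strictly below a flat saddle $s$, then $s$ is a gate of some minimum. Indeed, the open basins of the gradient flow then partition each component of $\{F<F(s)\}$, so each component contains exactly one critical point.*

**(FS2)** The noise $\xi=\nabla f(\theta;y)-\nabla F(\theta)$ has covariance at least $\sigma_{\min}^2I$, with $\sigma_{\min}>0$, and $\mathbb E|\xi|^q\le K_q(1+|\nabla F(\theta)|)^q$ for all $\theta$ and $q$. The map $\nabla f(\cdot;y)$ is $L(y)$-Lipschitz, with $\mathbb EL(y)^4<\infty$.

**(FS3)** We have $y=(y',Z)$ and $\nabla f(\theta;y)=\nabla f_0(\theta;y')+Z$, where $Z$ is independent of $y'$ and has support $\mathbb R^d$.

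**Remark:** *Condition (FS3) holds when an arbitrarily small Gaussian perturbation is added to the gradient, as in the mixture example of ZKL. We use it only to ensure that the saddle can be reached.*

### 3.2 Moment Bounds on the Parameter Estimation Error

**Theorem 1.** *Suppose that (FS1)–(FS3) hold, that $\theta^{opt}$ has a gate of order $k$ and corank $m$, and that $\alpha>\alpha_k$. Then for all large $N$,*
$$\mathbb E\big(|\theta_N-\theta^{opt}|^2\mathbf 1_{S_{opt}}\big)\ge cN^{-\kappa}.$$
*The same bound holds for $\bar\theta_N$.*

The inequality $\alpha>\alpha_k$ is equivalent to $k\beta<\alpha$. Hence $\kappa<\alpha$ whenever $m\le k$, and the bound $O(N^{-\alpha})$ then fails on the whole interval $(\alpha_k,1)$. The next result shows that both the threshold and the exponent are sharp.

**Theorem 2.** *Suppose that (FS1) and (FS2) hold. In each of the following cases, $\theta_n$ converges almost surely to a local minimum $\theta_\infty$.*

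*(a) If $\alpha<\alpha_k$ for the order $k$ of every flat saddle, then $\mathbb E|\theta_N-\theta_\infty|^2=O(N^{-\alpha})$.*

*(b) If the only saddle is flat and repelling, and $\alpha>\alpha_k$, then $\mathbb E|\theta_N-\theta_\infty|^2\le N^{-\min(\alpha,\kappa)+o(1)}$.*

Thus, over the class of objectives with saddles of order at most $k$, the exponent $\alpha$ can approach the value $2/3$ sought by ZKL if and only if $k\le4$.

The proofs compare two lengths. The noise remaining after time $n$ has size $n^{1/2-\alpha}$. The drift needs of order $n$ further steps to expel a point at distance $n^{-\beta}$ from the saddle. When $\alpha>\alpha_k$, the first length is much smaller than the second. A path in a window of volume $n^{-m\beta}$ is then delayed, and the noise cannot release it. The main step is to show that this window has probability comparable to its volume, for state-dependent noise that need not have a density.

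With several saddles the delays compound, because a path that leaves one saddle late reaches the next with very little noise.

**Theorem 3.** *For every even $k\ge4$ and every $d\ge1$, there is an objective on $\mathbb R^d$, with additive standard Gaussian noise and $\theta_0=0$, such that the following hold.*

*(a) Conditions (FS1)–(FS3) are satisfied, and every saddle is repelling, of order $k$ and corank one.*

*(b) For $\alpha>\alpha_k$, SGD converges almost surely to a local minimum, but every local minimum satisfies*
$$\mathbb E\big(|\theta_N-\theta^{opt}|^2\mathbf 1_{S_{opt}}\big)\ge N^{-\beta\rho^{d-1}-o(1)},\qquad \rho=\frac{\beta}{\alpha-1/2}<1.$$

### 3.3 Bounds on the Covariance Matrix Estimator

A large mean squared error could be caused by rare data sets alone. The next theorem shows that the bootstrap fails on a fixed proportion of data sets.

**Theorem 4.** *In the setting of Theorem 1, suppose that $\kappa<1$ and $b>\kappa/(2-\kappa)$. Put $\nu=\min(1,b/\kappa)$, so that $\nu(2-\kappa)>1$. Then*
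$$\liminf_{N\to\infty}\mathbb P\Big(S_+\cap\big\{|\hat\Sigma_{N,B}|\ge cN^{\nu(2-\kappa)-1}\big\}\Big)>0 .$$

**Theorem 5.** *We have $\hat\Sigma_{N,B}\to\Sigma$ in probability on $S_+$ in each of the following cases:*

*(a) in the setting of Theorem 2(a), for every $b\in(0,\infty]$;*

*(b) in the setting of Theorem 2(b), if $\kappa>1$, or if $\kappa\le1$ and $b<\kappa/(2-\kappa)$.*

**Remark:** *The threshold has a simple explanation. The slowest of $B$ replicates is delayed for about $B^{1/\kappa}$ steps. If it arrives before time $N$, it passes the acceptance test, which looks only at the last iterate. It then contributes about $B^{2/\kappa-1}/N$ to the estimator.*

## 4 Examples

### 4.1 Example 1: A Non-Gaussianity Contrast

Flat saddles arise when standardized data are compared with a Gaussian law, because the second-order terms cancel. Consider the search for the frequency at which the characteristic function of $y'$ most exceeds the Gaussian one:
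$$f(\theta;y)=e^{-\theta^2/2}-\cos(\theta y')+R(\theta)+Z\theta .$$
Here $Z$ is a centered Gaussian perturbation. The penalty $R$ is smooth, even and convex, vanishes on $[-3,3]$, and has $R''=1$ for large $|\theta|$.

Let $y'$ be Laplace with mean 0 and variance 1. With $t=\theta^2/2$,
$$F(\theta)=e^{-t}-(1+t)^{-1}+R(\theta)=-\theta^4/8+O(\theta^6).$$
On $(0,3]$, $F'$ has the sign of $t-2\log(1+t)$, which has one simple zero there. On $(3,\infty)$, $F'>0$. So $F$ has two nondegenerate minima and one repelling saddle with $k=4$ and $m=1$, and (FS1)–(FS3) hold.

For $\alpha<2/3$, the error is $O(N^{-\alpha})$ and the covariance estimator is consistent. For $\alpha=3/4$, the error is $N^{-1/8+o(1)}$, and the estimator is consistent for $b<1/15$ and inconsistent for $b>1/15$.

### 4.2 Example 2: A Chain of Flat Saddles

Choose smooth even functions $H,\chi,Q$ on $\mathbb R$ as follows.

- $H(x)=-x^k/k$ on $[0,1/4]$, $H'<0$ on $(0,1)$, $H'>0$ on $(1,\infty)$, $H''(1)>0$, and $H''=1$ for large $x$.
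- $\chi$ is nonincreasing on $[0,\infty)$, equals 1 on $[0,1/4]$, and vanishes on $[1/2,\infty)$.
- $Q$ is nondecreasing on $[0,\infty)$, equals $x^2/2$ on $[0,1]$, and is eventually constant.

Let $\Lambda_d=0$ and $\Lambda_j=K_0(1+\Lambda_{j+1})$, with $K_0$ large. The objective in Theorem 3 is
$$F(x)=\sum_{j=1}^dH(x_j)+\sum_{j=1}^{d-1}\Lambda_j\chi(x_j)Q(x_{j+1}).\tag{3}$$
Coordinate $j+1$ is held near zero until coordinate $j$ has escaped. The function grows quadratically, and its derivatives of each order two and higher are bounded. Of conditions (CM1)–(CM5) of ZKL, only (CM4) fails.

## 5 Discussion

The strict saddle condition does more than guarantee escape. It also gives the escape time a light tail, and second-moment procedures depend on this tail. The bootstrap distribution remains consistent without it, by Lemma 1. This is a reason to prefer bootstrap quantiles to a bootstrap covariance when the saddles of the objective are unknown.

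Our results have several limitations. We do not treat the boundary cases $\alpha=\alpha_k$ and $b=\kappa/(2-\kappa)$, or $\kappa=1$ with $b\geq1$. We do not cover saddles whose leading form has nonzero critical points. Theorem 4 gives divergence with probability bounded away from zero, and we have not shown that it occurs on almost all of $S_+$. Finally, Theorem 5 gives no rate.

# Appendix

## A Auxiliary Technical Lemmas

A *run* is either (1) or (2). In both cases we write it as
$$\theta_{n+1}=\theta_n-\gamma_{n+1}(\nabla F(\theta_n)+\xi_{n+1}).$$
The $\xi_n$ are martingale differences that satisfy the covariance and moment bounds of (FS2) conditionally. For a replicate, this follows from $w\nabla f-\nabla F=w(\nabla f-\nabla F)+(w-1)\nabla F$.

For each critical point $s$, let $\mathcal B_s=\mathcal B(s,\delta)$, with $\delta$ small. In particular, the doubled balls are disjoint, $2\delta<r_0$, and distinct minima are more than $r_0+2\delta$ apart. The *settling time* $T$ is the first time from which the run stays forever in the ball of one local minimum.

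Events are *negligible* if their probability is $O(N^{-q})$ for every $q$. We fix an arbitrarily small $\epsilon>0$ and write
$$v_n=n^{1/2-\alpha},\qquad e_n=n^{-\alpha+\epsilon},\qquad t_{i,j}=\sum_{l=i+1}^j\gamma_l .$$

**Lemma 2.** *For each saddle $s$ there is a map $h$ with $h(s)=0$ and $Dh(s)$ of full row rank, and for each critical point $s$ there is a function $Y$, with the following properties. Both are $C^3$ with compact support. On $\mathcal B_s$, with constants independent of small $\delta$:*

*(a) At a strict saddle, $Dh\,\nabla F=(H_-+O(\delta))h$, with $H_-$ negative definite.*

*(b) At a flat saddle, with $\zeta=z-\psi(x)$, we have $|h-x|\le K|x||\zeta|$, $|\theta-s|\asymp|h|+|\zeta|$, and*
$$Dh\,\nabla F=\nabla P(h)+O(|h|^k+|\zeta|^2),\qquad F-F(s)=P(h)+O(|h|^{k+1}+|\zeta|^2).$$

*(c) We have $\langle\nabla Y,\nabla F\rangle\ge c_1Y+c_2|\nabla Y|^2$. Here $Y=|\theta-s|^2$ at a minimum, $Y=0$ at a strict saddle, and $Y=|\zeta|^2-|h|^{2k-2}$ at a flat saddle.*

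*Proof.* We define the functions near $s$ and cut them off outside a fixed neighborhood.

(a) Let $x$ be the coordinate in the negative eigenspace of the Hessian, and $z$ the orthogonal coordinate. By the center-stable manifold theorem (Kelley, 1967), the gradient flow has a locally invariant $C^3$ graph $x=\psi_0(z)$ tangent to $\{x=0\}$ at $s$. Put $h=x-\psi_0(z)$. Then $Dh\,\nabla F$ vanishes on $\{h=0\}$, and its $x$-derivative at $s$ is the negative block $H_-$ of the Hessian.

(b) Write $F=F(s)+g(x)+J(x,\zeta)$. Both $J$ and $\partial_\zeta J$ vanish at $\zeta=0$, so $J$ and $\partial_xJ$ are $O(|\zeta|^2)$. Hence
$$\partial_xF+D\psi^T\partial_zF=\nabla g(x)+O(|\zeta|^2),\qquad \partial_zF=(H_++O(\delta))\zeta,$$
where $H_+$ is the positive block of the Hessian. In particular, $\partial_xF=O(|x|^{k-1}+|\zeta|)$.

Put $G=I+D\psi^TD\psi$ and $h=x+G^{-1}D\psi^T\zeta$. Differentiation gives
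$$Dh\,\nabla F=G^{-1}(\partial_xF+D\psi^T\partial_zF)+O(|\zeta||\partial_xF|)=\nabla P(x)+O(|x|^k+|\zeta|^2).$$
Since $|h-x|\le K|x||\zeta|$, we may replace $x$ by $h$ here and in the expansion of $F$.

(c) Only the flat case needs proof. Choose $\mu>0$ with $H_+\succeq\mu I$. We have
$$D\zeta\,\nabla F=H_+\zeta+O(\delta|\zeta|+|h|^k).$$
By (b) and $k\ge3$, we also have $|\langle\nabla|h|^{2k-2},\nabla F\rangle|\le K\delta(|h|^{2k-2}+|\zeta|^2)$. Therefore
$$\langle\nabla Y,\nabla F\rangle\ge\mu|\zeta|^2-\tfrac\mu4|h|^{2k-2}\ge\tfrac\mu2Y+\tfrac\mu4\big(|\zeta|^2+|h|^{2k-2}\big).$$
The last bracket is at least $c|\nabla Y|^2$. ∎

Consider a run started, or restarted, at time $n_0$ from a point in a fixed bounded set. Call a time $j>n_0$ *regular* if the following hold for all $i$ with $\max(n_0,\lfloor j/2\rfloor)\le i\le j$.

- **(R1)** $|\theta_j|+|F(\theta_j)|\le j^\epsilon$, $\;|\theta_j-\theta_{j-1}|\le e_j$, and $|\sum_{l=i+1}^j\xi_l|\le j^{1/2+\epsilon}$.
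- **(R2)** For $\Phi$ equal to $F$, the identity, or any of the maps $h$,
$$\Big|\Phi(\theta_j)-\Phi(\theta_i)+\sum_{l=i}^{j-1}\gamma_{l+1}(D\Phi\,\nabla F)(\theta_l)\Big|\le j^\epsilon v_j .$$
- **(R3)** If $\theta_i,\dots,\theta_{j-1}\in\mathcal B_s$, then $Y(\theta_j)\le e^{-c_1t_{i,j}}Y(\theta_i)_++e_j$.

**Lemma 3.** *For every $q$, uniformly in $n_0$ and the starting point, $\sup_n\mathbb E|\theta_n|^q<\infty$ and $\mathbb P(j\text{ is not regular})\le K_qj^{-q}$.*

*Proof.* Let $V=1+F-\inf F$. Since $\nabla F$ is Lipschitz, $|\nabla F|^2\le KV$. Taylor's formula gives $V(\theta_{n+1})\le V(\theta_n)(1+X)$, with $\mathbb E_nX\le K\gamma_{n+1}^2$ and $\mathbb E_n|X|^r\le K_r\gamma_{n+1}^r$. For integer $q$ it follows that
$$\mathbb E_nV(\theta_{n+1})^q\le(1+K\gamma_{n+1}^2)V(\theta_n)^q,$$
so all moments of $V(\theta_n)$ are bounded. Following the gradient flow until it enters a large ball shows that $V(\theta)\ge c|\theta|-K$. Thus $\theta_n$ and $\xi_n$ also have bounded moments.

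By Burkholder's inequality and Taylor's formula, the sum in (R1) has $L^q$ norm $O(j^{1/2})$, and the left side of (R2) has $L^q$ norm $O(v_j)$. Markov's inequality and a union bound over $i$ give (R1) and (R2).

For (R3), put $a_l=\gamma_{l+1}\prod_{r=l+2}^j(1-c_1\gamma_r)$ for $i\le l<j$, so that $\sum a_l\le1/c_1$. Define
$$\mathcal Q=\sum a_l|\nabla Y(\theta_l)|^2,\qquad M=-\sum a_l\langle\nabla Y(\theta_l),\xi_{l+1}\rangle .$$
Outside a negligible event, $|\nabla F(\theta_l)|^2$, $|\xi_{l+1}|^2$ and $\mathbb E_l|\xi_{l+1}|^2$ are at most $j^{\epsilon/4}$ for all these $l$. If the run stays in $\mathcal B_s$, Taylor's formula and Lemma 2(c) then give
$$Y(\theta_j)\le e^{-c_1t_{i,j}}Y(\theta_i)_+-c_2\mathcal Q+M+Kj^{-\alpha+\epsilon/4}.$$
On the same event, the quadratic variations satisfy $[M]+\langle M\rangle\le Kj^{-\alpha+\epsilon/4}\mathcal Q$.

Every square-integrable martingale starting at zero satisfies $\mathbb E\exp\{\lambda M-\frac{\lambda^2}2([M]+\langle M\rangle)\}\le1$ (Bercu and Touati, 2008). Take $\lambda=j^{\alpha-\epsilon/2}$. Outside a further negligible event, $M\le Kj^{-\epsilon/4}\mathcal Q+j^{-\alpha+3\epsilon/4}$, which gives (R3). ∎

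We call the run *aligned* at $s$ at time $n$ if $\theta_n\in\mathcal B_s$ and $Y(\theta_n)\le3e_n$. Suppose that $i$ is large and all times in $(i,j]$ are regular. We will use three consequences.

- **(P1)** By summing over dyadic blocks, (R2) holds on $[i,j]$ with the bound $Ki^\epsilon v_i$, and $|\sum_{l=i+1}^j\xi_l|\le Kj^{1/2+\epsilon}$.
- **(P2)** Suppose that the run stays in $\mathcal B_s$ on $[i,j]$. If $j\ge i+i^{\alpha+\epsilon}$, then $Y(\theta_j)\le2e_j$. If $Y(\theta_i)\le2e_i$, then the run is aligned throughout. Both follow from (R3), applied from $\max(i,\lfloor j/2\rfloor)$, and from $e^{-c_1t_{i,j}}e_i\le e_j$.
- **(P3)** By (R3), a run within $\delta/2$ of a minimum at time $i$ stays in the ball of that minimum on $[i,j]$.

**Lemma 4.** *Let $N$ be large, and suppose that all times $n\ge N$ are regular. Then the run eventually stays in one ball $\mathcal B_s$. Moreover, either $T\le2N$, or there is a saddle $s$ such that $\theta_n\in\mathcal B_s$ and $Y(\theta_n)\le2e_n$ for at least $N^{1-2\epsilon}$ consecutive times in $[N,2N]$.*

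*Proof.* By (R1) and (P1) for $F$, we have $\sum_{l\ge N}\gamma_{l+1}|\nabla F(\theta_l)|^2\le KN^\epsilon$. So the steps taken outside the balls $\mathcal B(s,\delta/2)$ have total stepsize at most $KN^\epsilon$.

A *visit* begins when the run is in some $\mathcal B(s,\delta/2)$ and ends when it leaves $\mathcal B_s$. By (P1) for the identity, crossing the annulus between these balls uses total stepsize at least $c$. Hence there are at most $KN^\epsilon$ visits, and the last one never ends.

At most $KN^{\alpha+\epsilon}$ times in $[N,2N]$ belong to no visit. Some visit therefore contains $cN^{1-\epsilon}$ times in $[N,2N]$. Apply (P3) if it is a visit to a minimum, and (P2) otherwise. ∎

By Lemma 3 and the Borel–Cantelli lemma, almost surely all large times are regular. On $\{T<\infty\}$ the run therefore converges to a minimum $\theta_\infty$, by (P2). Put $\Delta_n=\theta_n-\theta_\infty$.

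**Lemma 5.** *(a) For integer $q\ge1$, $\mathbb E[|\Delta_n|^{2q};T\le n/2]\le K\gamma_n^q$.*

*(b) $\mathbb E[|\sum_{n=1}^N\Delta_n|^4;T\le N^{1/4}]\le KN^2$.*

*(c) If $n$ is large, $T\le n\le N$, and all times after $n$ are regular, then $|\sum_{j=n}^N\Delta_j|\le K(n^{\alpha+\epsilon}+N^{1/2+\epsilon})$.*

*Proof.* In the ball of a fixed minimum $s$, strong convexity, Taylor's formula and Young's inequality give
$$\mathbb E_l|\theta_{l+1}-s|^{2q}\le(1-c\gamma_{l+1})|\theta_l-s|^{2q}+K\gamma_{l+1}^{q+1}.$$
Iterate this from $\lceil n/2\rceil$, killing the run when it leaves $\mathcal B_s$, and sum over the minima. This proves (a).

With $A=\nabla^2F(\theta_\infty)$, for $j\ge T$ we have
$$A\Delta_j=(\Delta_j-\Delta_{j+1})/\gamma_{j+1}-\xi_{j+1}+O(|\Delta_j|^2).$$
Summation by parts, as in Polyak and Juditsky (1992), gives for $T\le i\le N$
$$\Big|\sum_{j=i}^N\Delta_j\Big|\le K\Big(i^\alpha|\Delta_i|+N^\alpha|\Delta_{N+1}|+\sum_{j=i}^N\big(j^{\alpha-1}|\Delta_j|+|\Delta_j|^2\big)+\Big|\sum_{j=i}^N\xi_{j+1}\Big|\Big).$$
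For (b), take $i=\lceil2N^{1/4}\rceil$, use (a) and Burkholder's inequality, and bound the earlier terms by Lemma 3. For (c), take $i=\lceil n+n^{\alpha+\epsilon}\rceil$, use (P1) and (P2), and bound each earlier term by $\delta$. ∎

## B Results Supporting Theorems 1 and 2

### B.1 Related Lemmas

The first lemma gives fast escape below the threshold. At a strict saddle we set $k=2$, $\alpha_2=1$ and $P(u)=-|u|^2/2$.

**Lemma 6.** *Let $s$ be a saddle of order $k\ge2$, and let $\alpha<\alpha_k$. The event that the run is aligned at $s$ for $N^{1-2\epsilon}$ consecutive times in $[N,2N]$ is negligible.*

*Proof.* **Rescaling.** Put $\ell=\gamma_N^{1/k}$, $t=\ell^{2k-2}$ and $u_n=h(\theta_n)/\ell$. At an aligned time $n\in[N,2N]$, write $u=u_n$ and
$$u_{n+1}-u=\sqrt t\,X,\qquad \mathbb E_n(u_{n+1}-u)=-t\mathbf b,\qquad \mathbb E_nXX^T=\mathbf a .$$
The variable $X=(h(\theta_{n+1})-h(\theta_n))/\gamma_N$ has bounded conditional moments, and
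$$\mathbf b=(\gamma_{n+1}/\gamma_N)\,\ell^{1-k}Dh\,\nabla F+O(\ell).$$
Since $\ell^{1-k}e_N\to0$, Lemma 2 gives, for small $\delta$ and large $N$,
$$cI\preceq\mathbf a\preceq KI,\qquad|\mathbf b|\le K(1+|u|)^{k-1},\qquad\langle\nabla P(u),\mathbf b\rangle\ge c|u|^{2k-2}-|u|^{k-1}.\tag{4}$$
These constants do not depend on $\delta$.

**A Lyapunov function.** Let $\mathcal LV=-\langle\mathbf b,\nabla V\rangle+\frac12\operatorname{tr}(\mathbf a\nabla^2V)$. The following bounds hold uniformly over coefficients satisfying (4). Define $\phi$ and $\omega$ by
$$\phi(0)=0,\qquad\phi'(r)=(\Lambda^2+r^2)^{-(k-1)/k},\qquad\omega(u)=\phi'(P(u))(1+|u|)^{2k-2}.$$
Then $\omega\ge c$ and $|\phi''|\le\phi'/\Lambda$. The function $V_1=\phi(P)$ satisfies
$$\mathcal LV_1\le\phi'(P)\big\{(-c+K/\Lambda)|u|^{2k-2}+|u|^{k-1}+K|u|^{k-2}\big\}.$$
Fix $\Lambda$ large. Then $\mathcal LV_1\le-c\omega$ outside some ball $\mathcal B(0,R)$, and $\mathcal LV_1$ is bounded inside it.

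We correct this with a Hopf-type barrier. Since $P$ takes a negative value, there is a point $u_0$ with $\sup_{\mathcal B(u_0,1)}P<\inf_{\mathcal B(0,R)}P$. Put $\varpi=(|u_0|+R+1)^2-|u-u_0|^2$ and $V_2=-\varpi_+^p$. Where $\varpi>0$ and $|u-u_0|\ge1$,
$$\mathcal LV_2\le-p\,\varpi^{p-2}\{c(p-1)-K\}.$$
For large $p\ge4$, therefore, $\mathcal LV_2\le0$ outside $\mathcal B(u_0,1)$, and $\mathcal LV_2\le-c$ on $\mathcal B(0,R)$.

Finally, let $\chi_0:\mathbb R\to[0,1]$ be smooth and nonincreasing, equal to 1 on $P(\mathcal B(u_0,1))$ and to 0 on $P(\mathcal B(0,R))$. Put $V_3=\int_0^P\chi_0\phi'$. Then $\mathcal LV_3\le\chi_0(P)\mathcal LV_1$. This is nonpositive everywhere and at most $-c$ on $\mathcal B(u_0,1)$.

Choosing first $A_2$ and then $A_3$ large, we obtain $V=V_1+A_2V_2+A_3V_3$ with $\mathcal LV\le-c\omega$ everywhere.

**The discrete drift.** We have $|D^3V(u)|\le K\omega(u)(1+|u|)^{k-1}$ and
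$$\sqrt t\,(1+|u|)^{k-1}=(\ell+|h(\theta_n)|)^{k-1}\le1.$$
Along the segment from $u_n$ to $u_{n+1}$, the polynomial $P$ therefore changes by at most $K(1+|X|)^k$. Since $\phi'(r+r')\le K\phi'(r)(1+|r'|)^2$, the bound on $D^3V$ increases along this segment by a factor of at most $K(1+|X|)^{5k}$. Taylor's formula gives, for small $\delta$,
$$\mathbb E_nV(u_{n+1})-V(u_n)\le t\,\omega(u_n)\{-c+K(\ell+\delta)^{k-1}\}\le-ct .$$

As $h$ is bounded, $|V(u_n)|\le K\log N$. By optional stopping, from any aligned time the conditional expected number of further consecutive aligned times before $2N$ is at most $Kt^{-1}\log N$. Iterating Markov's inequality, this number exceeds $2jKt^{-1}\log N$ with probability at most $2^{-j}$. Since $t^{-1}\asymp N^{\alpha/\alpha_k}\le N^{1-3\epsilon}$, a union bound over the initial time completes the proof. ∎

For the rest of this subsection, $s$ is a flat saddle and $\alpha>\alpha_k$. We take $\epsilon$ so small that
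$$n^\epsilon v_n=o(n^{-\beta}),\qquad e_n=o(n^{-k\beta}).\tag{5}$$
Put $R_n=\eta n^{-\beta}$, where $\eta\in(0,1)$ is small. The next lemma is the main estimate. Its proof combines Lindeberg's replacement method with an induction, in the spirit of Bolthausen (1982).

**Lemma 7.** *Let $(X_n)_{n\ge n_0}$ be adapted in $\mathbb R^p$, with $X_{n_0}$ fixed. Let $\sigma>n_0$ be a stopping time and $\Gamma$ a positive definite matrix. Suppose that on $\{\sigma>n\}$ we have $|X_n|\le R_n$, and that the increment $d_n=X_{n+1}-X_n$ satisfies*
$$|\mathbb E_nd_n|\le K\gamma_n(|X_n|^{k-1}+e_n),\quad|\mathbb E_nd_nd_n^T-\gamma_{n+1}^2\Gamma|\le K\gamma_n^2n^{-\beta},\quad\mathbb E_n|d_n|^q\le K_q\gamma_n^q\tag{6}$$
*for all $q$. Then the following hold for small $\eta$.*

*(a) For large $n_0$ and all $N\ge n_0$, $\mathbb P(\sigma>N)\le K(R_N/v_{n_0})^p$, with $K$ independent of $n_0$.*

*(b) Suppose also that $|X_{n_0}|\le v_{n_0}$ and $\mathbb P(\sigma=n,|X_n|\le R_n)\le Kn^{-p-2}$. For every ball $O\subset\mathbb R^p$ there is $\eta'>0$ such that, for large $n_0$ and then all large $N$,*
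$$\mathbb P(\sigma>N,\ X_N\in\eta'R_NO)\ge cN^{-p\beta},$$
*uniformly in $X_{n_0}$.*

*Proof.* **Replacement.** Fix a smooth compactly supported $\varphi\ge0$, a time $N>n_0$, and $r\in[v_N,R_N]$. For $n_0\le n\le N$, let $G_n$ be centered Gaussian with covariance $\sum_{l=n+1}^N\gamma_l^2\,\Gamma$. Put
$$\varphi_n(x)=r^{-p}\,\mathbb E\varphi\big((x+G_n)/r\big),\qquad\lambda_n=r+v_n .$$
Since $r\ge v_N$, we have $\lambda_n^2\asymp r^2+\mathbb E|G_n|^2$. Differentiate $\varphi$ if $\mathbb E|G_n|^2\le r^2$, and the Gaussian density otherwise. This gives
$$|D^j\varphi_n(x)|\le K\lambda_n^{-p-j}(1+|x|/\lambda_n)^{-p-k},\qquad j\le3.\tag{7}$$

We have $\varphi_n(x)=\mathbb E\varphi_{n+1}(x+\gamma_{n+1}G)$ with $G\sim N(0,\Gamma)$. Expand this expression at $x=X_n$, and also $\mathbb E_n\varphi_{n+1}(X_n+d_n)$, to second order about $X_n$. A shift by $a$ increases the weight in (7) by a factor of at most $(1+|a|/\lambda_n)^{p+k}$. As $\gamma_n\le K\lambda_n$, the moment bounds control the remainders. By (6), on $\{\sigma>n\}$,
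$$|\mathbb E_n\varphi_{n+1}(X_{n+1})-\varphi_n(X_n)|\le K\lambda_n^{-p}(1+|X_n|/\lambda_n)^{-p-1}(\gamma_nr^{k-2}+a_n),$$
where
$$a_n=\gamma_nv_n^{k-2}+\frac{\gamma_ne_n}{v_n}+\frac{\gamma_n^2n^{-\beta}}{v_n^2}+\frac{\gamma_n^3}{v_n^3}.$$
The last three terms are of order $n^{-\alpha-1/2+\epsilon}$, $n^{-1-\beta}$ and $n^{-3/2}$, so they are summable. The first is summable exactly when $\alpha>\alpha_k$.

Define
$$M_n=\sup_{r'\ge v_n}(r')^{-p}\,\mathbb P(\sigma>n,|X_n|\le r').$$
Splitting into dyadic annuli gives $\mathbb E[\lambda_n^{-p}(1+|X_n|/\lambda_n)^{-p-1};\sigma>n]\le KM_n$. We sum over $n$ and use $N^{1-\alpha}r^{k-2}=(\eta r/R_N)^{k-2}$ to obtain
$$\big|\mathbb E\varphi_{N\wedge\sigma}(X_{N\wedge\sigma})-\varphi_{n_0}(X_{n_0})\big|\le K\Big\{(\eta r/R_N)^{k-2}+\sum_{n\ge n_0}a_n\Big\}\max_{n_0\le n<N}M_n.\tag{8}$$

**Part (a).** Take $\varphi\ge1$ on the closed unit ball. Only radii $r'\le R_N$ matter in the definition of $M_N$. For small $\eta$ and large $n_0$, (7) and (8) therefore give
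$$M_N\le Kv_{n_0}^{-p}+\tfrac12\max_{n_0\le n<N}M_n.$$
Since $M_{n_0}\le v_{n_0}^{-p}$, induction yields $M_N\le Kv_{n_0}^{-p}$ for all $N$. Taking $r'=R_N$ proves (a).

**Part (b).** Let $\varphi$ be a probability density supported in $O$, and let $r=\eta'R_N$. For large $N$, the Gaussian density gives $\varphi_{n_0}(X_{n_0})\ge c_3v_{n_0}^{-p}$, with $c_3$ independent of $n_0$ and $\eta'$.

We next bound the contribution of $\{\sigma\le N\}$ to (8). The event $\{|X_\sigma|\le R_\sigma\}$ contributes at most $K\sum n^{-p-2}v_n^{-p}\le K$.

For its complement, consider a block $n<\sigma\le2n$, where $n=2^in_0<N$. By (a), this block has probability at most $K(R_n/v_{n_0})^p$. If $|X_\sigma|>R_\sigma$, then $\varphi_\sigma(X_\sigma)\le K\lambda_nR_n^{-p-1}$ by (7). The blocks together contribute at most
$$Kv_{n_0}^{-p}\sum_{n=2^in_0<N}\frac{r+v_n}{R_n}\le Kv_{n_0}^{-p}\Big(\eta'+\frac{v_{n_0}}{R_{n_0}}\Big).$$
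Choose $\eta'$ small and then $n_0$ large. By (8), $\mathbb E[\varphi_N(X_N);\sigma>N]\ge\frac12c_3v_{n_0}^{-p}$. The function $\varphi_N$ is supported in $rO$ and bounded by $Kr^{-p}$, which proves (b). ∎

We apply Lemma 7 to $X_n=h(\theta_n)$. At an aligned time with $|h(\theta_n)|\le R_n$, Lemma 2(b) and (5) give $|\theta_n-s|\le Kn^{-\beta}$. Then Lemma 2(b) and (FS2) give (6). With $\Gamma_0=Dh(s)\operatorname{Cov}(\nabla f(s;y))Dh(s)^T$, the matrix $\Gamma$ is
$$\Gamma_0,\qquad2\Gamma_0,\qquad\begin{pmatrix}2\Gamma_0&\Gamma_0\\\Gamma_0&2\Gamma_0\end{pmatrix}$$
for the original run, for one replicate, and for two replicates sharing the data, respectively. All three are positive definite. In the last case $p=2m$, and we use $2\eta$ in place of $\eta$.

Let $E(n_0,N)$ be the event that the run is aligned with $|h(\theta_n)|\le R_n$ for all $n\in[n_0,N]$. Lemma 7(a) gives, for one run and for two replicates,
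$$\mathbb P(E(n_0,N))\le Kv_{n_0}^{-m}N^{-\kappa},\qquad\mathbb P\big(E^{(1)}(n_0,N)\cap E^{(2)}(n_0,N)\big)\le Kv_{n_0}^{-2m}N^{-2\kappa}.\tag{9}$$

**Lemma 8.** *Fix $a,c_0>0$. Let $\delta$ be small, depending on $a$, and let $n$ be large. Suppose that all times after $n$ are regular, that the run is aligned from time $n$ until it leaves $\mathcal B_s$, and that*
$$|h(\theta_n)|\ge c_0n^{-\beta},\qquad P(h(\theta_n))\le-a|h(\theta_n)|^k.$$
*Then $F(\theta_n)<F(s)$, and the run leaves $\mathcal B_s$ at a time $\tau\le Kn$.*

*Suppose further that the component $\mathcal W$ of $\{F<F(s)\}$ containing $\theta_n$ has a single critical point $\theta^{opt}$. Then the run stays in $\mathcal W$, converges to $\theta^{opt}$, and has $T\le\tau+Kn^\alpha$.*

*Proof.* Put
$$\tilde h_j=h(\theta_n)-\sum_{l=n}^{j-1}\gamma_{l+1}(Dh\,\nabla F)(\theta_l),\qquad p_j=-P(\tilde h_j).$$
By (P1) and (5), $|\tilde h_j-h(\theta_j)|=o(n^{-\beta})$ uniformly in $j$. If $j<\tau$ and $p_j\ge p_n$, then $|\tilde h_j|\ge cn^{-\beta}$. Lemma 2(b) and (5) then give
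$$(Dh\,\nabla F)(\theta_j)=\nabla P(\tilde h_j)+O(\delta|\tilde h_j|^{k-1}).$$
Since $|\nabla P(x)|\asymp|x|^{k-1}$, it follows that
$$p_{j+1}-p_j\ge c\gamma_{j+1}|\tilde h_j|^{2k-2},\qquad|\tilde h_{j+1}|^k-|\tilde h_j|^k\le K\gamma_{j+1}|\tilde h_j|^{2k-2}.$$
By induction, $p_j$ increases up to time $\tau$, and $|\tilde h_j|^k\le(K+1/a)p_j$.

The first inequality also shows that $p_j^{-(k-2)/k}$ decreases by at least $c\gamma_{j+1}$ at each step. Its initial value is at most $Kn^{1-\alpha}$. Hence $t_{n,\tau}\le Kn^{1-\alpha}$, which gives $\tau\le Kn$.

For $n\le j<\tau$ and small $\delta$, Lemma 2(b) now gives
$$F(\theta_j)\le F(s)-c|h(\theta_j)|^k\le F(s)-cn^{-k\beta}.$$
At time $\tau-1$, alignment and (R1) force $|h|\ge c\delta$. By (P1), $F(\theta_j)\le F(s)-c'$ for all $j\ge\tau-1$, with $c'>0$ independent of $n$. All steps after time $n$ have length $o(n^{-k\beta})$. So the segments joining successive iterates lie in $\{F<F(s)\}$, and the run stays in $\mathcal W$.

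On the compact set $\mathcal W\cap\{F\le F(s)-c'\}$, the gradient is bounded away from zero outside $\mathcal B(\theta^{opt},\delta/2)$. By (P1) for $F$, the run enters this ball within $Kn^\alpha$ steps of $\tau$. Now apply (P3). ∎

### B.2 Proof of Theorem 1

Let $s$ be the gate, with $u$ and $\mathcal W$ as in Definition 1. Choose $O=\mathcal B(u,\varrho)$ so that $P<0$ on the closure of $O'=\mathcal B(u,2\varrho)$. Then $P(x)\le-a|x|^k$ on the cone over $O'$, for some $a>0$. Fix a large $n_0$ and put
$$\mathcal N=\{\theta\in\mathcal B_s:\ |h|<v_{n_0},\ |\zeta|^2<e_{n_0}\}.$$
Let $\mathcal H$ be the event that $\theta_{n_0}\in\mathcal N$ and the first $n_0$ iterates are bounded by a large constant. By (FS3), $\mathbb P(\mathcal H)>0$.

On $\mathcal H$, restart the run at $n_0$. Let $\sigma$ be the first later time $j$ that is not regular or has $|h(\theta_j)|>R_j$. By induction, the run is aligned before $\sigma$: it lies within $Kj^{-\beta}$ of $s$, a regular step cannot take it out of $\mathcal B_s$, and (P2) applies. Lemma 3 supplies the extra hypothesis of Lemma 7(b). Hence the event
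$$\mathcal A_n=\mathcal H\cap\{\sigma>n,\ h(\theta_n)\in\eta'R_nO,\ \text{all times after }n\text{ are regular}\}$$
satisfies $\mathbb P(\mathcal A_n)\ge cn^{-\kappa}$ for large $n$.

We check that $\theta_n\in\mathcal W$ on $\mathcal A_n$. Write $\theta_n=s+(x,\psi(x)+\zeta)$. By Lemma 2(b) and (5), $x\in\eta'R_nO'$ and $|\zeta|^2=o(|x|^k)$. So the segment from $\theta_n$ to $s+(x,\psi(x))$ lies in $\{F<F(s)\}$. The graph of $\psi$ over $\eta'R_nO'$ is connected, lies in $\{F<F(s)\}$, and meets $\mathcal W$. Thus $\theta_n\in\mathcal W$.

By (P2) and Lemma 8, $\mathcal A_n\subset S_{opt}$. On $\mathcal A_N$, both $\theta_N$ and $\bar\theta_N$ are within $o(1)$ of $s$. Since $s\ne\theta^{opt}$, the theorem follows. ∎

### B.3 Proof of Theorem 2

We bound the tail of $T$ for either kind of run. In case (a), Lemmas 3, 4 and 6 show that $\{T>N\}$ is negligible.

In case (b), fix a small $\epsilon'>0$ and put $n_1=\lceil N^{\epsilon'}\rceil$. Outside a negligible event, all times from $n_1$ on are regular. By Lemma 4, either $T\le2n_1$, or there is $n_0\in[n_1,2n_1]$ with $\theta_{n_0}\in\mathcal B_s$ and $Y(\theta_{n_0})\le2e_{n_0}$. In the latter case, by (P2), the run remains aligned until it leaves $\mathcal B_s$.

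If $E(n_0,N)$ then fails, the run is still in $\mathcal B_s$ at the first time $n$ of failure, by (R1). Hence $|h(\theta_n)|>R_n$. Since $s$ is repelling and is the only saddle, Lemma 8 gives $T\le KN$. Summing (9) over $n_0$ yields $\mathbb P(T>KN)\le Kn_1^{1+m}N^{-\kappa}$. As $\epsilon'$ is arbitrary,
$$\mathbb P(T>N)\le N^{-\kappa+o(1)}.\tag{10}$$

In both cases $T<\infty$ almost surely. Lemma 5(a), Lemma 3 and Hölder's inequality give, for every $q>1$,
$$\mathbb E|\theta_N-\theta_\infty|^2\le K\gamma_N+K_q\,\mathbb P(T>N/2)^{1-1/q}.$$
This proves both bounds. ∎

## C Results Supporting Theorems 4 and 5

### C.1 Proof of Theorem 4

*Part 1: reaching the saddle.* We first show that $(\theta_{n_0},\theta^*_{n_0})$ has support $\mathbb R^{2d}$ for large $n_0$. Choose two values $w\ne w'$ in the support of the weights, and $L_0$ with $\mathbb P(L\le L_0)>0$. Condition on the history up to $n_0-2$ and on $y'_{n_0-1},y'_{n_0}$, with $\nabla f_0(\cdot;y'_{n_0})$ being $L_0$-Lipschitz.

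Set the last two weights equal to $w$ and $w'$. Put $z_1=\gamma_{n_0-1}Z_{n_0-1}$ and $z_2=\gamma_{n_0}Z_{n_0}$. Then
$$(\theta_{n_0},\theta^*_{n_0})=-(z_1+z_2,\ wz_1+w'z_2)+\Psi(z_1),$$
where $\Psi$ is $K\gamma_{n_0}$-Lipschitz. The linear part is invertible, so for large $n_0$ the map is onto, by the contraction principle. Continuity in $(z_1,z_2,w,w')$ and (FS3) give the claim.

*Part 2: the proportion of delayed replicates.* Construct $\mathcal A_n$ for the replicate as in B.2, with two changes. In $\mathcal H$, also require that $|\theta_{n_0}-\theta^{opt}|<\delta/2$ and that the first $n_0$ original iterates are bounded. In $\sigma$ and $\mathcal A_n$, require regularity of both runs.

By Part 1, $\mathbb P(\mathcal H)>0$. By B.2 and (P3), $\mathcal A_n\subset S_{opt}\cap S^*_{opt}$. Lemma 7(b) and (9) give
$$cn^{-\kappa}\le\mathbb P(\mathcal A_n)\le Kn^{-\kappa},\qquad\mathbb P(\mathcal A_n^{(1)}\cap\mathcal A_n^{(2)})\le Kn^{-2\kappa}.$$

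Take $n=\lfloor c_4N^\nu\rfloor$ with $c_4$ small, so that $B\ge n^\kappa$. Let $\Pi=B^{-1}\sum_i\mathbf 1_{\mathcal A_n^{(i)}}$, or $\Pi=\mathbb P_*(\mathcal A_n)$ if $b=\infty$. Then
$$\mathbb E\Pi\ge cn^{-\kappa},\qquad\mathbb E\Pi^2\le Kn^{-2\kappa}+Kn^{-\kappa}/B\le Kn^{-2\kappa}.$$
By the Paley–Zygmund inequality, $\Pi\ge cn^{-\kappa}$ with probability bounded away from zero. Up to a null set, $\{\Pi>0\}\subset S_+$.

*Part 3: their contribution.* On $\mathcal A_n$, the replicate stays in $\mathcal B_s$ from $n_0$ until a time $\tau\in(n,Kn]$. It then remains in the bounded set $\mathcal W$ and settles within $Kn^\alpha$ steps. For small $c_4$ this happens before time $N$, so $I_N=1$.

Let $\mathbf e$ be the unit vector in the direction of $s-\theta^{opt}$. Then $\langle\mathbf e,\theta-\theta^{opt}\rangle\ge c$ on $\mathcal B_s$. Applying Lemma 5(c) to both runs,
$$\Big\langle\mathbf e,\sum_{j=1}^N(\theta^*_j-\theta_j)\Big\rangle\ge cn-K(n^{\alpha+\epsilon}+N^{1/2+\epsilon})\ge c'n,$$
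because $\nu>1/(2-\kappa)>1/2$. So $|W_N|^2\ge cn^2/N$ on $\mathcal A_n$. The proportion of accepted replicates is at most 1. Therefore
$$\operatorname{tr}\hat\Sigma_{N,B}\ge c\,\Pi\,n^2/N,$$
and Part 2 completes the proof. ∎

### C.2 Proof of Theorem 5

In case (a), the bound (10) holds with any exponent, so we may treat it as the case $\kappa=2$. If $\kappa>1$, put $M=\infty$. Otherwise put $M=N^{\nu'}$, where $b/\kappa<\nu'<1/(2-\kappa)$.

By (10), with probability tending to one, the original run and all $B$ replicates settle by time $M$. Let $T^*$ be the settling time of a replicate. We may then replace $I_N$ by $I'_N=I_N\mathbf 1\{T\le M,\ T^*\le M\}$.

*Part 1: uniform integrability.* We claim that, for either kind of run, the variables $N|\bar\theta_N-\theta_\infty|^2\mathbf 1\{T\le M\}$ are uniformly integrable. On $\{T\le N^{1/4}\}$ they are bounded in $L^2$, by Lemma 5(b). On $\{T>N^{1/4}\}$, outside a negligible event, Lemmas 3 and 5(c) give
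$$\Big|\sum_{j=1}^N\Delta_j\Big|\le KN^\epsilon\big(\min(T,N)+N^{1/2}\big).$$
By Lemma 3, negligible events contribute $o(1)$ to the expectation. By (10), the expectation over $\{N^{1/4}<T\le M\}$ is therefore at most
$$N^{2\epsilon+o(1)}\Big(N^{-\kappa/4}+N^{-1}\min(M,N)^{(2-\kappa)_+}\Big)+o(1).$$
This tends to zero for small $\epsilon$, which proves the claim.

If $I'_N=1$ and $\theta^*_\infty\ne\theta_\infty$, then one of the settling times lies in $(N,M]$. This is impossible when $M<N$, and it has probability $o(1/N)$ when $\kappa>1$. Hence $|W_N|^2I'_N$ is uniformly integrable.

*Part 2: passing to the limit.* On $S_{opt}$, we have $I'_N\to\mathbf 1_{S^*_{opt}}$ almost surely. Let $G\sim N(0,\Sigma)$. For smooth compactly supported $\varphi$, Lemma 1 and Fourier inversion give
$$\mathbb E_*[\varphi(W_N)I'_N]\to\mathbb P_*(S^*_{opt})\,\mathbb E\varphi(G)$$
in probability on $S_{opt}$. By Part 1, this extends to $\varphi(x)=xx^T$. Also, $\mathbb E_*I'_N\to\mathbb P_*(S^*_{opt})$ on $S_{opt}$. Taking the ratio proves the case $b=\infty$.

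For finite $b$, the replicates are i.i.d. given the data, and $B\to\infty$. Truncation, Chebyshev's inequality and Part 1 show that the two empirical averages differ from their conditional means by $o_p(1)$. ∎

## D Supplementary Results for the Examples

### D.1 Proof of Theorem 3

*Part 1: the landscape.* In (3), choose $K_0\ge2$ larger than both $\sup_{0<x\le1}|H'(x)|/x$ and $(\sup Q)\sup_{x>0}|\chi'(x)|/x$. Omitting absent terms,
$$\partial_jF=H'(x_j)+\Lambda_j\chi'(x_j)Q(x_{j+1})+\Lambda_{j-1}\chi(x_{j-1})Q'(x_j).$$
If $j=1$ or $x_{j-1}=\pm1$, this vanishes exactly when $x_j\in\{0,\pm1\}$. If $x_{j-1}=0$, it has the sign of $x_j$, by the choice of $K_0$. The critical points are therefore the points $(\pm1,\dots,\pm1,0,\dots,0)$.

Those with no zero coordinate are minima with Hessian $H''(1)I$. Near a critical point whose first zero coordinate is $j$,
$$F=\sum_{i<j}H(x_i)-\frac{x_j^k}k+\sum_{i>j}\Big(\frac{\Lambda_{i-1}x_i^2}2-\frac{x_i^k}k\Big).$$
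This is a repelling flat saddle of order $k$ and corank one. The remaining requirements of (FS1)–(FS3) are immediate.

*Part 2: almost sure convergence.* By Lemma 4, the run eventually stays in one ball. If this is the ball of a saddle, then (P2) and Lemma 8 imply that $E(n_0,N)$ holds for some large $n_0$ and all $N$. By (9), this has probability zero.

*Part 3: compounding delays.* Consider the saddle at the origin, where $h=x_1$. The probability bound in B.2 does not use the gate property. So with probability at least $cn^{-\beta}$, all times after $n_0$ are regular and $|\theta_l|\le Kl^{-\beta}$ for $n_0\le l\le n$. We work on this event.

Put $n_1=n$ and $n_{j+1}=\lfloor c\,n_j^{(\alpha-1/2-\epsilon)/\beta}\rfloor$, with $c$ small. By (5), the exponent exceeds 1. We prove by induction on $j$ that
$$|x_j(l)|\le1/4\qquad\text{for }\lfloor n/2\rfloor\le l\le n_j .$$
This holds for $j=1$. Assume it for $j$, and write $x=x_{j+1}$. As long as $|x|\le1/4$,
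$$x(l+1)=\big(1-\gamma_{l+1}\Lambda_j\chi(x_j(l))\big)x(l)+\gamma_{l+1}x(l)^{k-1}-\gamma_{l+1}Z_{l+1,j+1}.\tag{11}$$
By (P1), sums of the noise terms over subintervals of $[i,\infty)$ are at most $Ki^\epsilon v_i$ in absolute value. By Abel summation, the same holds after multiplication by nondecreasing weights in $[0,1]$, such as the products that arise in solving (11).

Up to time $n_j$ we have $\chi(x_j)=1$. The first two terms of (11) then combine to $(1-\gamma_{l+1}b_l)x(l)$, with $1\le b_l\le\Lambda_j$. Hence
$$|x(l)|\le e^{-t_{i,l}}|x(i)|+Ki^\epsilon v_i,\qquad\lfloor n/2\rfloor\le i\le l\le n_j.$$
Taking $i=\lfloor n/2\rfloor$ shows that $x$ remains $o(1)$ on this interval, so (11) remains valid. Taking $i=\lfloor n_j/2\rfloor$ gives $|x(n_j)|\le Kr$, where $r=n_j^\epsilon v_{n_j}$.

After time $n_j$, (11) gives
$$|x(l)|\le K_1r+\sum_{i=n_j}^{l-1}\gamma_{i+1}|x(i)|^{k-1}.$$
Thus $|x(l)|\le2K_1r$ as long as $l^{1-\alpha}r^{k-2}$ is below a small constant. This covers all $l\le n_{j+1}$ and completes the induction.

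Put $\rho_\epsilon=\beta/(\alpha-1/2-\epsilon)$. Given a large $N$, choose $n\le N$ with $n\asymp N^{\rho_\epsilon^{d-1}}$ and $n_d\ge N$. Then
$$\mathbb P(|x_d(N)|\le1/4)\ge cN^{-\beta\rho_\epsilon^{d-1}}.$$
On this event, $\theta_N$ is at distance at least $3/4$ from every minimum. The law of the run and the event are invariant under sign changes of the coordinates. By Part 2, each of the $2^d$ minima is therefore the limit on a fraction $2^{-d}$ of the event. Letting $\epsilon\downarrow0$ completes the proof. ∎
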